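\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\vars}[1]{\mathbf{#1}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\CI}{\mathrel{\perp\mkern-10mu\perp}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheoremstyle{restate}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmname{#1}\thmnote{~#3}}
\theoremstyle{restate}
\newtheorem*{repeatedtheorem}{Theorem}
\newtheorem*{repeatedprop}{Proposition}

\title{\bfseries Ancestors in the Markov Boundary: A Short Proof that s-Admissible Backdoor Sets Exist Locally}
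\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A trial in one population can be pooled with observational records from another when the conditioning covariates form an s-admissible backdoor set. Lelova, Cooper and Triantafillou showed that whenever such a set exists, the Markov boundary of the outcome contains one. Their proof changes a given set one variable at a time and checks each addition by a case analysis. We give a short proof that writes the new set down directly: keep the members of the Markov boundary that are ancestors of the outcome or of the given set, once the edges out of the treatment are deleted. The verification examines a single path and uses only the definitions of d-separation and of a Markov blanket. It proves the full theorem, with arbitrary unmeasured confounding.
\end{abstract}

\section{Introduction}\label{sec:intro}
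Trials and health records often describe different groups of patients. Using both to predict the effect of a treatment $X$ on an outcome $Y$ calls for covariates that remove confounding and also account for the differences between the groups. Lelova, Cooper and Triantafillou \cite{lelova} call a set with both properties an \emph{s-admissible backdoor set} (sABS), and they search for one without knowing the causal graph. Their search is confined to the Markov boundary of $Y$. This is justified by their main structural result \cite[Theorem~3]{lelova}: \emph{if some set of pre-treatment covariates is an sABS, then so is some subset of the Markov boundary of $Y$.}

The difficulty is that conditioning has two effects. A covariate outside the boundary may have to be replaced by covariates inside it, and the replacements may open paths on which they are colliders. We show that all the replacements can be made at once. The note contributes the following:
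\begin{itemize}
\item We express the two requirements on an sABS as a single separation statement, so that one argument serves for both.
\item We give a formula that turns any sABS into an sABS inside the Markov boundary, and verify it in two short steps. The proof needs no iteration, no graphical description of the boundary, and no earlier theorem on separators.
\end{itemize}
The large-sample results of \cite{lelova} on their Bayesian score are a separate matter and are not treated here.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:examples} uses small graphs to suggest the formula. Section~\ref{sec:method} states the results, and Section~\ref{sec:related} compares the argument with earlier ones. Complete proofs are in the Supplementary.

\section{Preliminaries}\label{sec:prelim}
Let $\G$ be the causal directed acyclic graph shared by the source and target populations. The measured variables are the treatment $X$, the outcome $Y$, and a set $\vars O$ of covariates. Unmeasured variables may appear as further vertices or as bidirected edges; the proofs cover both conventions.

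\textbf{Separation.} A path has no repeated vertices. An interior vertex of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it, and a \emph{non-collider} otherwise. We write $\An_{\HH}(\vars W)$ for the ancestors of $\vars W$ in a graph $\HH$, including $\vars W$ itself. A path with endpoints outside $\vars W$ is \emph{open given $\vars W$} if its colliders lie in $\An_{\HH}(\vars W)$ and its non-colliders lie outside $\vars W$. We write $(Y\CI\vars T\mid\vars W)_{\HH}$ if no path between $\vars T$ and $Y$ is open given $\vars W$.

Every non-collider has an edge on the path that points away from it. Following the arrows along the path for as long as possible gives a standard observation:
\begin{quote}
$(*)$ If a path leaves a vertex $V$ by an edge $V\to V'$, then $V$ is an ancestor of a collider of the path, or of the endpoint lying in that direction.
\end{quote}

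\textbf{Selection Diagrams.} A selection diagram $\D$ \cite{pb2011} consists of $\G$ and a set $\vars S$ of additional vertices. These have no incoming edges, and they point to the variables whose mechanisms differ between the populations. The graph $\D_{\underline X}$ omits the edges out of $X$, and $\D_{\overline X}$ omits the edges with an arrowhead at $X$.

\begin{definition}[sABS, \cite{lelova}]\label{def:sabs}
A set $\vars Z\subseteq\vars O$ is an \emph{s-admissible backdoor set} for $(X,Y)$ in $\D$ if
\[
\textnormal{(i)}\ \ (Y\CI X\mid\vars Z)_{\D_{\underline X}}
\qquad\text{and}\qquad
\textnormal{(ii)}\ \ (Y\CI\vars S\mid\vars Z)_{\D_{\overline X}}.
\]
\end{definition}

\textbf{Markov Boundaries.} A set $\vars M\subseteq\vars O\cup\{X\}$ is a \emph{Markov blanket} of $Y$ in $\G$ if it separates $Y$ from the remaining measured variables:
\[
\big(Y\CI(\vars O\cup\{X\})\setminus\vars M\ \big|\ \vars M\big)_{\G}.
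\]
The \emph{Markov boundary} $\MB_{\G}(Y)$ is the minimal Markov blanket. We use only the fact that it is a blanket.

\section{Motivating Examples}\label{sec:examples}
As in \cite{lelova}, the covariates precede the treatment. We need this only in the following form.

\begin{assumption}\label{ass:pre}
No member of $\vars O$ is a descendant of $X$.
\end{assumption}

\begin{figure}[t]
\centering
\begin{tabular}{c@{\hspace{2cm}}c}
\begin{tikzpicture}[>=latex]
\node[draw] (S1) at (-1.4,1.3) {$S_1$};
\node (Q) at (0,1.3) {$Q$};
\node (W) at (1.8,1.3) {$W$};
\node (X) at (0,0) {$X$};
\node (Y) at (1.8,0) {$Y$};
\node (C) at (3.4,0) {$C$};
\node[draw] (S2) at (3.4,1.3) {$S_2$};
\draw[->] (S1) -- (Q); \draw[->] (Q) -- (W); \draw[->] (Q) -- (X);
\draw[->] (W) -- (Y); \draw[->] (X) -- (Y);
\draw[<->] (Y) -- (C); \draw[->] (S2) -- (C);
\end{tikzpicture}
&
\begin{tikzpicture}[>=latex]
\node[draw] (S1) at (-1.4,1.3) {$S_1$};
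\node (Q) at (0,1.3) {$Q$};
\node (W) at (1.8,1.3) {$W$};
\node (X) at (0,0) {$X$};
\node (Y) at (1.8,0) {$Y$};
\draw[->] (S1) -- (Q); \draw[->] (Q) -- (W);
\draw[->] (X) -- (W); \draw[->] (W) -- (Y); \draw[->] (X) -- (Y);
\end{tikzpicture}\\
(a) & (b)
\end{tabular}
\caption{\label{fig:examples}Two selection diagrams in which $\{Q\}$ is an sABS outside the Markov boundary. (a) $\MB_{\G}(Y)=\{X,W,C\}$ contains the sABS $\{W\}$. (b) $W$ is a mediator, and $\MB_{\G}(Y)=\{X,W\}$ contains no sABS.}
\end{figure}

In both diagrams of Figure~\ref{fig:examples} we start from the sABS $\vars Z=\{Q\}$.

\textbf{Example 1}, Fig.~\ref{fig:examples}(a): Keeping only the part of $\vars Z$ inside the boundary gives too little. It leaves the empty set, and the path $X\leftarrow Q\to W\to Y$ is open.

\textbf{Example 2}, Fig.~\ref{fig:examples}(a): Taking every covariate in the boundary gives too much, since $\{W,C\}$ opens $S_2\to C\leftrightarrow Y$. The correct choice is $\{W\}$. Unlike $C$, the covariate $W$ is an ancestor of $\vars Z\cup\{Y\}$.

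\textbf{Example 3}, Fig.~\ref{fig:examples}(b): Assumption~\ref{ass:pre} cannot simply be dropped. In $\D_{\overline X}$, the empty set leaves $S_1\to Q\to W\to Y$ open, and $\{W\}$ opens $S_1\to Q\to W\leftarrow X\to Y$.

\section{Method}\label{sec:method}
From now on, $\HH=\D_{\underline X}$. We first read both conditions of Definition~\ref{def:sabs} in this one graph.

\begin{proposition}\label{prop:one}
Under Assumption~\ref{ass:pre}, a set $\vars W\subseteq\vars O$ is an sABS if and only if $(Y\CI\{X\}\cup\vars S\mid\vars W)_{\HH}$.
\end{proposition}

The treatment thus plays the same role as a selection variable. The rule suggested by Example~2 now works in every diagram.

\begin{theorem}\label{the:main}
Under Assumption~\ref{ass:pre}, let $\vars Z\subseteq\vars O$ be an sABS and let $\vars M$ be any Markov blanket of $Y$ in $\G$. Then
\[
\vars Z^*=\vars M\cap\An_{\HH}(\vars Z\cup\{Y\})
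\]
is a subset of $\vars O$ and is an sABS.
\end{theorem}

Taking $\vars M=\MB_{\G}(Y)$ gives Theorem~3 of \cite{lelova}.

To prove it, we suppose that a path from $\{X\}\cup\vars S$ to $Y$ is open given $\vars Z^*$, and ask how $\vars Z$ could block it. It cannot do so at a non-collider, because the rest of the path would then be open given the blanket. If it does so at a collider, that collider has a directed path to $Y$ avoiding $\vars Z$, which provides an open detour.

\section{Related Work}\label{sec:related}
\textbf{The Markov boundary theorem.} The statement is due to Lelova et al.\ \cite{lelova}, and we refer to the arXiv version of their proof. Given a covariate outside the boundary that is still connected to $Y$, they use the description of the boundary by districts and parents to find a variable to add. They show by cases that the addition opens no backdoor path, and by further cases that it opens no path from $\vars S$. A nested loop of additions and deletions then produces the set. For a single population, Triantafillou et al.\ \cite{cmb} show that causal Markov boundaries lie in the ordinary boundary, and Li et al.\ \cite{li2025} prove the analogous existence result for adjustment sets.

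\textbf{Separators inside a blanket.} Localizing the separator of two vertices goes back at least to Xie and Geng \cite{xie}. Recent versions allow latent variables \cite{li2026} and cycles \cite{cycles}. The latter two intersect a local set with the ancestors (or anteriors) of the two vertices, and obtain a contradiction from an open subpath. This idea is the closest to ours, and our Step~1 is a version of it. Combined with Proposition~\ref{prop:one}, such results offer another route to the theorem. As carried out in \cite{li2026}, that route needs one lemma to replace the given separator by the observed ancestors of the two endpoints, and another for paths that leave the ancestral set. We take the ancestors of $\vars Z\cup\{Y\}$ instead and compare directly with $\vars Z$, so neither lemma is invoked.

\textbf{Rerouting through ancestors.} Replacing part of a path by a directed path to an endpoint is a classical device from the theory of inducing paths \cite{verma,rs}. It also appears in the work of Cohen and Parmentier \cite{cohen}, who build on \cite{tian}. They show that ancestors can be added to a separator, and that a separator can be shrunk to the Markov blanket within it. Their Lemma~1 reroutes a path at both ends. Our Step~2 is the one-ended form, which suffices because every collider we meet is an ancestor of $\vars Z$ or of $Y$. Reducing covariate selection to separation in a graph with deleted edges, as in Proposition~\ref{prop:one}, is also familiar for adjustment sets \cite{zander}.

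\section{Conclusions}\label{sec:conclusions}
Any s-admissible backdoor set can be moved into the Markov boundary of the outcome by one intersection with an ancestral set. The proof follows from the definitions and applies to every Markov blanket. The formula depends on the graph, so when the graph is unknown its role is to justify a search within the boundary, such as that of \cite{lelova}.

\begin{thebibliography}{99}
\bibitem{lelova} K.~Lelova, G.~F. Cooper, and S.~Triantafillou. Transportability without graphs: A Bayesian approach to identifying s-admissible backdoor sets. In \emph{AISTATS}, PMLR 300:1765--1773, 2026. Numbering follows arXiv:2505.12801.

\bibitem{pb2011} J.~Pearl and E.~Bareinboim. Transportability of causal and statistical relations: A formal approach. In \emph{AAAI}, 2011.

\bibitem{cmb} S.~Triantafillou, F.~Jabbari, and G.~F. Cooper. Causal Markov boundaries. arXiv:2103.07560, 2021.

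\bibitem{li2025} Z.~Li, X.~Guo, F.~Xie, Y.~Zeng, H.~Zhang, and Z.~Geng. Local learning for covariate selection in nonparametric causal effect estimation with latent variables. In \emph{NeurIPS}, 2025. arXiv:2411.16315.

\bibitem{xie} X.~Xie and Z.~Geng. A recursive method for structural learning of directed acyclic graphs. \emph{Journal of Machine Learning Research}, 9:459--483, 2008.

\bibitem{li2026} Z.~Li, F.~Xie, S.~Nie, X.~Guo, R.~Wang, and H.~Zhang. Divide-and-conquer causal structure learning in the possible presence of latent variables. arXiv:2605.10651, 2026.

\bibitem{cycles} \emph{Local constraint-based causal discovery in the presence of cycles and latent variables}. arXiv:2612.36205, 2026.

\bibitem{verma} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.

\bibitem{rs} T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of Statistics}, 30(4):962--1030, 2002.

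\bibitem{cohen} V.~Cohen and A.~Parmentier. Two generalizations of Markov blankets. arXiv:1903.03538, 2019.

\bibitem{tian} J.~Tian, A.~Paz, and J.~Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.

\bibitem{zander} B.~van der Zander, M.~Li\'skiewicz, and J.~Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. \emph{Artificial Intelligence}, 270:1--40, 2019.
\end{thebibliography}

\clearpage
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\section{Proof of Proposition \ref{prop:one}}

\begin{repeatedprop}[\ref{prop:one}]
Under Assumption~\ref{ass:pre}, a set $\vars W\subseteq\vars O$ is an sABS if and only if $(Y\CI\{X\}\cup\vars S\mid\vars W)_{\HH}$.
\end{repeatedprop}

\begin{proof}
Condition (i) is already stated in $\HH$. For (ii), we show that $\HH$ and $\D_{\overline X}$ have the same paths from $\vars S$ to $Y$ that are open given $\vars W$. The two graphs differ only in edges at $X$, and by Assumption~\ref{ass:pre} no directed path into $\vars W$ meets $X$. So $\vars W$ has the same ancestors in both, and $X$ is not one of them.

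It remains to check that in neither graph does such an open path pass through $X$. In $\HH$, the vertex $X$ would be a collider, and hence an ancestor of $\vars W$. In $\D_{\overline X}$, the path would have an edge out of $X$ in the direction of its endpoint in $\vars S$. That endpoint has no incoming edges, so by $(*)$, $X$ would be an ancestor of a collider, and hence again of $\vars W$.
\end{proof}

\section{Proof of Theorem \ref{the:main}}

\begin{repeatedtheorem}[\ref{the:main}]
Under Assumption~\ref{ass:pre}, let $\vars Z\subseteq\vars O$ be an sABS and let $\vars M$ be any Markov blanket of $Y$ in $\G$. Then $\vars Z^*=\vars M\cap\An_{\HH}(\vars Z\cup\{Y\})$ is a subset of $\vars O$ and is an sABS.
\end{repeatedtheorem}

\begin{proof}
Write $\vars A=\An_{\HH}(\vars Z\cup\{Y\})$. Since $X$ has no children in $\HH$, we have $X\notin\vars A$, so $\vars Z^*\subseteq\vars O$.

Suppose that $\vars Z^*$ is not an sABS. By Proposition~\ref{prop:one}, $\HH$ has a path $\pi$ from some $T\in\{X\}\cup\vars S$ to $Y$ that is open given $\vars Z^*$. Take a shortest one, so that $T$ is its only vertex in $\{X\}\cup\vars S$. The colliders of $\pi$ are ancestors of $\vars Z^*\subseteq\vars A$, so they lie in $\vars A$.

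\smallskip
\textbf{Step 1: No non-collider of $\pi$ belongs to $\vars Z$.}
Suppose that $Q\in\vars Z$ is a non-collider of $\pi$. Then $Q\in\vars A$ and $Q\notin\vars Z^*$, so $Q\notin\vars M$. Let $\rho$ be the part of $\pi$ from $Q$ to $Y$, which is a path in $\G$.

By $(*)$, each non-collider of $\rho$ is an ancestor in $\HH$ of $Q$, of $Y$, or of a collider of $\rho$, so it lies in $\vars A$. Being outside $\vars Z^*=\vars M\cap\vars A$, it is outside $\vars M$. Each collider of $\rho$ is an ancestor of $\vars Z^*\subseteq\vars M$ in $\HH$, and hence in $\G$, as no edge enters $\vars S$. Thus $\rho$ is open given $\vars M$ in $\G$ and joins $Y$ to a covariate outside $\vars M$. This is impossible for a Markov blanket.

\smallskip
\textbf{Step 2: Some path from $T$ to $Y$ is open given $\vars Z$.}
Let $\vars R$ consist of the vertices that have a directed path to $Y$ in $\HH$ containing no member of $\vars Z$. Then $Y\in\vars R$ and $\vars A\setminus\vars R\subseteq\An_{\HH}(\vars Z)$. Starting at $T$, follow $\pi$ to its first vertex $V$ in $\vars R$, and continue to $Y$ along a directed path $\sigma$ that avoids $\vars Z$. All vertices of $\sigma$ lie in $\vars R$ and no vertex before $V$ does, so the result is a path.

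On this path, no vertex of $\sigma$ is a collider or belongs to $\vars Z$. Before $V$, the colliders lie in $\vars A\setminus\vars R\subseteq\An_{\HH}(\vars Z)$, and the non-colliders lie outside $\vars Z$ by Step~1. The path is therefore open given $\vars Z$ in $\HH$. By Proposition~\ref{prop:one}, this contradicts the hypothesis that $\vars Z$ is an sABS.
\end{proof}

\section{Relaxing the pre-treatment assumption}
This section is not needed for Theorem~\ref{the:main}. It shows that the failure in Example~3 arises only because condition (ii) does not condition on $X$. Replace (ii) by the form used in Rule~1 of do-calculus:
\[
\textnormal{(ii$'$)}\ \ (Y\CI\vars S\mid\vars Z\cup\{X\})_{\D_{\overline X}}.
\]
Then Proposition~\ref{prop:one} holds without Assumption~\ref{ass:pre}. Indeed, a path from $\vars S$ to $Y$ through $X$ is blocked given $\vars W$ in $\HH$, where $X$ is a collider with no children. It is blocked given $\vars W\cup\{X\}$ in $\D_{\overline X}$, where $X$ is a non-collider. The paths that avoid $X$ are the same in the two graphs. In either graph, a collider on such a path is an ancestor of the conditioning set exactly when it has a directed path to $\vars W$ that avoids $X$.

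The proof of Theorem~\ref{the:main} uses Assumption~\ref{ass:pre} only through Proposition~\ref{prop:one}. With (ii$'$) in place of (ii), the theorem therefore holds for arbitrary measured covariates. The set $\vars Z^*$ may then contain mediators, so it need not be an adjustment set for the average effect.

\end{document}
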